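\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\V}{\mathcal V}
\newcommand{\Acc}{\operatorname{Acc}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\step}[1]{\par\smallskip\noindent\textbf{#1}}

\title{Pick Two: Speed, Robustness, and Resistance to Framing\\
in Multi-Bit LLM Watermarks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A multi-bit watermark ties LLM output to the account that requested it.
Colluding accounts can make five published schemes name an innocent user,
through attacks tailored to each scheme. We determine when such framing is
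unavoidable. We consider all watermarks of bounded distortion that derive a
token's distribution from the account, the context, and an ideal keyed hash,
and we model a text as a list of tokens at independent contexts. We give one
information-theoretic attack on this whole class. It uses no key, logits, or
account identifiers. Suppose that a watermark with distortion $\Delta$ and
green fraction $\gamma\le1/2$ survives a substitution rate above
$\Delta/(1+\sqrt\gamma)$, and that its detector evaluates $q$ hashes. Then
four texts of a victim and a number of accounts polynomial in $q$ and the text
length suffice to frame that victim on new contexts. The number of accounts
drops to nearly linear in $q$, with logarithmically many victim texts, if the
robustness holds in the worst case or if $q$ hashes find the message with the
most green tokens. Both limits are tight. Below the threshold we construct a
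watermark with a polynomial-time decoder that resists coalitions of every
size, and above it one whose resistance is linear in $q$ up to logarithms.
\end{abstract}

\section{Introduction}

A provider that embeds account identifiers in generated text wants three
things. Checking a text should be fast, and in particular should not require
trying every identifier. The watermark should survive edits. And nobody should
be able to write a new text that is attributed to someone else.

\citet{bss} showed that five published schemes lack the third property. Their
\emph{targeted displacement} attack compares the logits of accounts with known
identifiers and assembles the green lists of a victim. It exploits the
structure of each scheme, so it leaves open whether a better design would be
safe. One design is known to resist: independent keys for all accounts reveal
nothing about one another. Its detector, however, has to try every key. Is
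framing the price of avoiding this search?

We show that it is, exactly when the watermark is robust beyond an explicit
threshold. A fast detector can only use structure that many accounts share,
and a coalition can learn such structure. If the shared structure makes up a
small part of the watermark, few edits erase it. If it makes up a large part,
copying it gives a text that is few edits away from a genuine text of the
victim, and a robust decoder then names the victim. For example, take green
fraction $1/2$, logit bias $2$, and a uniform base distribution. Independent
keys tolerate the substitution of about $38.1\%$ of the tokens. The limit for
a fast watermark that cannot be framed is about $22.3\%$.

We prove three results.
\begin{itemize}[leftmargin=*,itemsep=0pt]
\item One attack frames a random account under every watermark in our model
whose robustness crosses an explicit curve. The detector may be any adaptive
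algorithm (Theorem~\ref{thm:main}).
\item For green-list watermarks on an arbitrary base model, any positive
robustness permits framing once the message with the most green tokens can be
found quickly (Theorem~\ref{thm:green}).
\item Matching constructions show that the curve is exact, and that the nearly
linear relation between detection cost and coalition size is optimal
(Theorem~\ref{thm:defense}).
\end{itemize}

\section{Related Work}

\paragraph{Multi-bit watermarks.}
Green-list watermarks \citep{kgw} carry a message in CycleShift \citep{cyc},
MPAC \citep{mpac}, RSBH \citep{rsbh}, and XMark \citep{xmark}. All four let
different messages share hash values. \citet{forensics} analyze attribution
with independent keys and a decoder that holds the whole registry, and leave
collusion outside their scope. Frameproof and fingerprinting codes \citep{bs}
protect users against coalitions, and \citet{chs} bring fingerprinting codes
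to LLMs. \citet{lss} obtain robustness and unforgeability from signatures on
blocks of text, which lie outside our model. Two watermark signals have been
combined to expose forgery \citep{bileve,milis}. Our construction follows this
idea and takes its Reed--Solomon layer from RSBH. What we add is a nesting of
the two layers that is provably optimal.

\paragraph{Attacks on watermarks.}
Stealing and distillation forge the presence of particular watermarks
\citep{steal,gu}. \citet{pang} observe that robustness lets an attacker reuse
a watermarked text after small changes. Our forgery need not share any context
with a text of the victim. \citet{sand} remove arbitrary watermarks with the
help of quality and perturbation oracles. Closest to our goal is \citet{bss},
whose attack is practical and needs no text of the victim. Ours is
computationally unbounded, but applies to every scheme in the class and works
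when logits and identifiers are hidden.

\paragraph{Lower bounds with ideal hashes.}
Closest to our method is \citet{ggw}. They rule out noise-robust pseudorandom
codes in the random oracle model by combining heavy queries \citep{ir,bm}, an
entropy bound, and hypercontractivity. Lemma~\ref{lem:mask} follows this plan
and also uses presampling \citep{unruh}. Their attacker distinguishes
codewords from random strings with polynomially many samples. Ours must
imitate one of exponentially many accounts, and we find the exact threshold
and the optimal exponent. For the exponent we prove an elementary inequality
in the spirit of global hypercontractivity \citep{kllm}. Our use of sequential
predictions resembles online-to-batch conversion \citep{ccg}.

\section{Method}

\paragraph{Watermarks.}
Let $\V$ be a finite vocabulary with $|\V|\ge2$. The base model gives a
distribution $p(\cdot\mid c)$ at each of finitely many contexts $c$, and
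$p_{\min}>0$ is its smallest probability. We assume the following.
\begin{enumerate}[label=(W\arabic*),leftmargin=*,itemsep=0pt]
\item \textbf{Ideal key.} The key $K$ is a finite table of independent
\emph{cells}, each with at most $2^w$ values. The messages of the accounts are
uniform in $\{0,1\}^L$ and independent of each other and of $K$.
\item \textbf{Bounded distortion.} At context $c$, an account with message $m$
samples from a distribution $p_{K,m}(\cdot\mid c)$ determined by $(K,m,c)$.
For fixed $\kappa\in(0,1]$ and $\gamma\in(0,1)$,
\[
 1-\kappa\le\frac{p_{K,m}(v\mid c)}{p(v\mid c)}\le1-\kappa+\frac\kappa\gamma .
\]
\end{enumerate}
A keyed hash modeled as a random oracle satisfies (W1), with one cell for each
hash value. Boosting a green list of base mass $\gamma$ attains both bounds in
(W2), but we do not assume that there are lists. Put
\[
 \Delta:=\kappa(1-\gamma),\qquad\gamma_*:=\min(\gamma,1-\gamma).
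\]
The \emph{distortion} $\Delta$ is the bound that (W2) places on the total
variation distance from the base model.

\paragraph{Texts.}
A text is a list of $T$ context--token pairs. In a \emph{genuine text} of $m$,
the contexts are independent draws from an arbitrary fixed distribution $\nu$,
and the tokens are drawn independently from $p_{K,m}(\cdot\mid c)$. A
\emph{null text} uses $p(\cdot\mid c)$ instead and is independent of $K$. A
sliding-window scheme produces such lists when it fills the blanks of a
template whose fixed words supply the contexts.

\paragraph{Robustness.}
The provider has a deterministic acceptance test $\Acc_K(z)\in\{0,1\}$ and a
decoder $D_K(z)$ that returns a set of messages, possibly a single one. The
\emph{cost} of the test is the largest number of cells it reads. It may choose
them adaptively, and its other computation is free.

An \emph{editor} receives a genuine text of a random account $m$ and returns a
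text $z$ with the same contexts. Let $e$ be the fraction of tokens it changed.
Fix $\eps\in(0,1)$. The test has \emph{radius} $\rho_1$ if it accepts a null
text with probability at most $\eps$ and, for every editor,
\[
 \Pr[e\le\rho_1,\ \Acc_K(z)=0]\le\eps .
\]
The decoder has radius $\rho_2$ if
$\Pr[e\le\rho_2,\ m\notin D_K(z)]\le\eps$ for every editor. For a
\emph{worst-case} radius, editors know $K$ and $m$. For a \emph{keyless}
radius, they can only query the next-token distributions of $m$ and of $n$
other accounts. This is the weaker requirement.

\paragraph{Framing.}
The attacker knows the scheme, $p$, and $\nu$, and controls $n$ accounts. For
an integer $k\ge2$ it sees $2k$ genuine texts of a victim with unknown message
$m$. We write them as pairs $(c_t,y_t)$ for $t\le B:=2kT$. It receives $T$ new
contexts drawn from $\nu$ and must fill them with tokens so that the resulting
text $z$ has $m\in D_K(z)$.

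\subsection{Attack}

\paragraph{Collecting reference tokens.}
Put each $t\in[B]$ into a set $J$ independently with probability $1/k$, and
give up if $|J|<T$. Let $J_0$ consist of the first $T$ elements of $J$. Call
the new contexts $c'_t$, $t\in J_0$, and draw $c'_t\sim\nu$ for all other
$t\in[B]$. Choose $j$ uniformly from $\{0,\dots,n\}$, and sample one token from
each of the first $j$ accounts at each of the $2B$ contexts. Let $Y$ record
$j$, these contexts, and these tokens.

\paragraph{Predicting the victim.}
For $t\in J_0$, compute the posterior mean
\[
 \hat p'_t:=\E\bigl[p_{K,m}(\cdot\mid c'_t)\bigm|Y,\,y_{<t}\bigr].
\]

\paragraph{Writing the text.}
The \emph{direct sampler} draws the token at $c'_t$ from $\hat p'_t$. The
\emph{list sampler} first guesses a green list. Write $P(f):=\sum_vP(v)f(v)$
and $u'_t:=p(\cdot\mid c'_t)$. Let $\phi'_t\colon\V\to[0,1]$ maximize
$\hat p'_t(\phi)$ subject to $u'_t(\phi)=\gamma$, with a fixed rule for ties.
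The token is drawn from
\[
 f_t(v):=\bigl(1-\kappa+\kappa\phi'_t(v)/\gamma\bigr)\,u'_t(v).
\]
Both samplers obey the bounds in (W2). Neither uses the test or the decoder.

\subsection{Guarantees}

\paragraph{Lower bounds on attack success.}

\begin{theorem}[Universal framing]\label{thm:main}
Assume (W1) and (W2), and let $\rho_1,\rho_2\in(0,\Delta)$ satisfy
\begin{equation}\label{eq:curve}
 (\Delta-\rho_1)(\Delta-\rho_2)<\gamma_*\,\rho_1\rho_2 .
\end{equation}
Suppose that the test has cost at most $q$, that the decoder has keyless
radius $\rho_2$, and that one of the following holds.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item The test has keyless radius $\rho_1$, $k=2$, and, with
$G:=\lceil B\ln|\V|/(2\eps^2)\rceil$,
\[
 n\ge w\,(qG/\eps)^{16+7\log_2(1/p_{\min})}.
\]
\item The test has worst-case radius $\rho_1$, each $p_{K,m}(\cdot\mid c)$ can
be computed by adaptively reading at most $r$ cells, and
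\begin{equation}\label{eq:n}
 n\ge w\,rB\,\bigl(qr^2B^2/\eps^3\bigr)^{1+5/((k-1)\sqrt\gamma)}.
\end{equation}
\end{enumerate}
Then the list sampler achieves
$\Pr[m\in D_K(z)]\ge1-6\eps-O(T^{-1/2})$, where the constant depends only on
$\kappa,\gamma,\rho_1,\rho_2$.
\end{theorem}

For $\rho_1=\rho_2=\rho$, condition \eqref{eq:curve} reads
$\rho>\Delta/(1+\sqrt{\gamma_*})$. For fixed $\gamma$ and $\eps$, the choice
$k=2+\lceil\log_2(qrT)\rceil$ makes the right side of \eqref{eq:n}
\begin{equation}\label{eq:linear}
 O\bigl(q\cdot w\,(rT\log(qrT))^3\bigr).
\end{equation}
Neither bound depends on the number of messages or of key cells.

The proof follows one quantity, the average distance $\bar d$ between the
attacker's predictions and the base model. Changing a fraction of about
$\bar d$ of the victim's tokens masks everything that is predictable, and we
show that a cheap test then fails to accept. Robustness of the test therefore
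forces $\bar d$ to be at least about $\rho_1$. Predictions of this strength
bring the forgery within distance $\rho_2$ of a genuine text. The details are
in Appendices~\ref{app:pred} to~\ref{app:main}.

When the base model has low entropy, $\Delta$ can overstate the strength of
the watermark. The next theorem does not involve $\Delta$. It concerns the
additive rule
\begin{equation}\label{eq:additive}
 p_{K,m}(v\mid c)\propto
 p(v\mid c)\exp\bigl(\delta\,\mathbf1\{v\in G_K^m(c)\}\bigr)
\end{equation}
with arbitrary green lists $G_K^m(c)$ and $\delta>0$. This rule satisfies (W2)
with $\kappa=1-e^{-\delta}$ and $\gamma=1/(1+e^\delta)$. Call the lists
\emph{$\xi$-balanced} if some fixed interval of length $\xi$ contains, with
probability at least $1-\eps$, the green fractions of a null text under all
$2^L$ messages. Suppose that contexts rarely repeat and that, under each
message, every token is green with the same probability, independently across
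contexts. Then Hoeffding's inequality gives balance from
$T=O((L+\log(1/\eps))/\xi^2)$ on.

\begin{theorem}[Green-list watermarks]\label{thm:green}
Assume (W1) and \eqref{eq:additive}, and put $\gamma=1/(1+e^\delta)$. Suppose
that each list can be computed by reading at most $r$ cells, and that on every
text a message with the most green tokens can be found by reading at most
$q_0$ cells. Let the decoder have keyless radius $\rho\in(0,1)$, and let the
lists be $(\gamma\rho^2/\delta)$-balanced. If \eqref{eq:n} holds with
$q=q_0+rT$, then the direct sampler achieves
\[
 \Pr[m\in D_K(z)]\ge1-4\eps-O(\rho^{-2}T^{-1/2}),
\]
where the constant depends only on $\delta$.
\end{theorem}

\paragraph{Upper bounds on attack success.}
For the converse we strengthen the attacker. It knows all messages, reads the
next-token distributions of its own accounts everywhere, and may read those of
the victim at contexts of its choice. Its output is \emph{fresh} if the $T$
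contexts are distinct and it has observed the victim at none of them. The
attack above gives a fresh output with probability
$1-e^{-T/4}-O(B^2\max_c\nu(c))$ or more.

\begin{theorem}[Matching constructions]\label{thm:defense}
Fix $\kappa$, $\eps$, a rational $\gamma$, and $0<\rho_2\le\rho_1<\Delta$. Let
the base model be uniform on a fixed, sufficiently large vocabulary with
$\gamma|\V|$ an integer, and let $T^2\max_c\nu(c)\le\eps/2$. There is a
constant $C_0$ such that, for all large $L$, the following green-list
watermarks exist. Each satisfies (W1) and (W2), has $r\le3$ and $w=O(\log L)$,
and has worst-case radii $\rho_1$ and $\rho_2$.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item Let $(\Delta-\rho_1)(\Delta-\rho_2)>\gamma_*\rho_1\rho_2$ and
$T\ge C_0L\log L$. The test and the decoder run in time polynomial in $L$ and
$T$. An attacker that controls all messages other than $m$ outputs a fresh $z$
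with $m\in D_K(z)$ with probability $e^{-\Omega(T)}$.
\item Let $1\le n\le2^{L/2}$ and $T\ge C_0L\log(nL)$. The test has cost
$O(nLT)$. An attacker with $n$ accounts outputs a fresh $z$ with
$m\in D_K(z)$ with probability at most $\eps+e^{-\Omega(T)}$.
\end{enumerate}
\end{theorem}

In (a), a large list encodes the message with a list-decodable code, and a
sublist is drawn with randomness private to the account. The decoder finds
candidates through the large lists and confirms them through the sublists. At
$\rho_1=\rho_2$ the best large list holds a fraction $\sqrt{\gamma_*}$ of the
vocabulary, which explains the square root. The proof is in
Appendix~\ref{app:defense}.

\section{Consequences}

\paragraph{Three regimes.}
Ask for a common worst-case radius $\rho$ on a uniform base model. Below
$\Delta/(1+\sqrt{\gamma_*})$, polynomial time buys security against every
coalition. Between this value and $\Delta$, the best scheme of cost $q$
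withstands $q$ accounts, up to factors polynomial in $L$, $T$, $r$, $w$, and
$\log q$. This follows from \eqref{eq:linear} and
Theorem~\ref{thm:defense}(b), in the range of the latter. Above $\Delta$ there
is no scheme for long texts, because an account holder can couple its tokens
to null tokens while changing each with probability at most $\Delta$.

\paragraph{Published schemes.}
For MPAC, XMark, and CycleShift, $O(T)$ cells determine the green counts of
all messages. For RSBH with $b$-bit symbols, $O(2^bT)$ cells do. The larger
coalitions that \citet{bss} need against RSBH are thus paid for by its larger
number of hashes. By Theorem~\ref{thm:green}, no other code, allocation of
positions, or secret encoding of the identifiers escapes this exchange while
the greenest message stays cheap to find. Withholding logits does not escape
it either.

\section{Conclusion}
In the ideal-key model with independent contexts, targeted displacement
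follows from speed and robustness alone. A provider that wants fast detection
and no framing can keep a share $1/(1+\sqrt{\gamma_*})$ of the largest
possible robustness, and no more.

\section*{Limitations}
Our contexts are independent and unaffected by edits, and the forgery uses the
same context distribution as the victim's texts. In running text a
substitution also changes later contexts, and we do not claim the same
threshold there. The attack computes a posterior over keys. We give no
efficient algorithm for this, so the results do not exclude schemes whose
security against efficient attackers rests on structured hardness assumptions.
Our bounds on $n$ are far above the coalition sizes that tailored attacks
need, and we do not know whether a nearly linear bound holds in
Theorem~\ref{thm:main}(a). Tightness is proved for uniform base distributions.
We ran no experiments.

\section*{Ethics Statement}
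The attack is a mathematical argument and was not run against any service. It
identifies conditions under which a decoded identifier is unsafe as evidence,
and the constructions show how a designer can avoid them.

\appendix

\section{Predictions and averages}\label{app:pred}

Let $C$ collect the $2B$ contexts. Put $u_t:=p(\cdot\mid c_t)$ and
$p_t:=p_{K,m}(\cdot\mid c_t)$. A prime denotes the same object at $c'_t$. By
(W2), $p_t\le u_t/\gamma$. Entropy and information are measured in nats.

All contexts are independent draws from $\nu$, so $J$ is independent of
$(K,m,C,Y,y)$. By the Chernoff bound, $\Pr[|J|<T]\le e^{-T/4}$. We absorb this
in the error terms, and restrict every probability and expectation that
involves $J_0$ to the event $|J|\ge T$.

Write $\av{X_t}:=T^{-1}\sum_{t\in J_0}X_t$. Write $X\lesssim X'$ if
$\E(X-X')_+=O(T^{-1/2})$, and $X\approx X'$ if also $X'\lesssim X$. Let $X_t$
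be uniformly bounded and adapted to a filtration $(\mathcal F_t)$ that is
independent of $J$. Orthogonality of martingale differences gives
\begin{equation}\label{eq:mart}
 \av{X_t}\approx\av{\E[X_t\mid\mathcal F_{t-1}]}.
\end{equation}

Throughout, $S$ denotes a function of $(K,C)$. A \emph{view} $O$ is one of
$Y$, $(S,C)$, and $(S,Y)$. Its prediction $p^O_t:=\E[p_t\mid O,y_{<t}]$ is the
law of $y_t$ given $(O,y_{<t})$, and obeys the bounds in (W2). We abbreviate
$\hat p_t:=p_t^Y$ and $p^S_t:=p_t^{(S,C)}$.

\begin{lemma}[Learning]\label{lem:learn}
$I(S;y\mid Y)\le H(S\mid C)/(n+1)$.
\end{lemma}
\begin{proof}
Let $Y_1,\dots,Y_{n+1}$ be the tokens of $n+1$ independent accounts at all
$2B$ contexts. Given $(K,C)$ these rows are independent and identically
distributed, and $y$ is part of one more such row. Since $j$ is uniform,
\[
 (n+1)\,I(S;y\mid Y)\le\sum_{j=0}^nI(S;Y_{j+1}\mid C,Y_1,\dots,Y_j)
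 \le H(S\mid C).\qedhere
\]
\end{proof}

\begin{lemma}[Calibration]\label{lem:cal}
Let $g_t\colon\V\to\mathbb R$ be uniformly bounded.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item If $g_t$ is determined by $(O,y_{<t})$, then
$\av{p_t(g_t)}\approx\av{p^O_t(g_t)}$.
\item If $H(S\mid C)\le n$ and $g_t$ is determined by $(S,Y,y_{<t})$, then
$\av{p_t(g_t)}\approx\av{\hat p_t(g_t)}$.
\item For a fixed bounded function $g$ of three distributions,
$\av{g(p_t,\hat p_t,u_t)}\approx\av{g(p'_t,\hat p'_t,u'_t)}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Apply \eqref{eq:mart} to $g_t(y_t)$, once with the filtration of
$(O,y_{\le t})$ and once with that of $(K,m,O,y_{\le t})$.

(ii) The chain rule and Lemma~\ref{lem:learn} give
$\sum_{t\le B}\E\KL(p_t^{(S,Y)}\|\hat p_t)=I(S;y\mid Y)\le1$. By Pinsker's and
Jensen's inequalities, $\E\av{\TV(p_t^{(S,Y)},\hat p_t)}\le(2T)^{-1/2}$. Now
use (i) with $O=(S,Y)$.

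(iii) Generate the experiment in a different order. Draw $K$, $j$, and all
messages. For each $t$ draw two independent columns, each consisting of a
context and one token of every account, including the victim. A fair coin
decides which column belongs to $c_t$ and which to $c'_t$. Let $\mathcal F_t$
contain everything except the coins after $t$. The likelihood of the
coalition's tokens does not depend on the order of the columns. Hence the
posterior of $(K,m)$ given $(Y,y_{<t})$ is $\mathcal F_{t-1}$-measurable.
Flipping coin $t$ therefore exchanges the two terms with index $t$, so their
difference has conditional mean zero. Apply \eqref{eq:mart}.
\end{proof}

For $d\in[0,\Delta]$ define
\[
 \Psi(d):=\frac{\Delta(\Delta-d)}{\Delta-d+\gamma_*d}.
\]
Since $\Psi'(d)=-\gamma_*\Delta^2/(\Delta-d+\gamma_*d)^2$, this function is
decreasing, concave, and $1/\gamma_*$-Lipschitz. Condition \eqref{eq:curve} is
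equivalent to $\Psi(\rho_1)<\rho_2$.

\begin{lemma}[Guessing a list]\label{lem:round}
Let $P$ and $\hat p$ obey the bounds in (W2) relative to a distribution $u$.
Let $\phi\colon\V\to[0,1]$ maximize $\hat p(\phi)$ subject to
$u(\phi)=\gamma$, and put $f=(1-\kappa+\kappa\phi/\gamma)u$. Then
\[
 \TV(P,f)\le\gamma+\Delta-P(\phi),\qquad
 \gamma+\Delta-\hat p(\phi)\le\Psi(\TV(\hat p,u)).
\]
\end{lemma}
\begin{proof}
Write $P=(1-\kappa+\kappa W/\gamma)u$, where $0\le W\le1$ and $u(W)=\gamma$.
Then
\[
 \TV(P,f)=\tfrac\kappa\gamma\,u\bigl((W-\phi)_+\bigr)
 \le\tfrac\kappa\gamma\,u\bigl(W(1-\phi)\bigr)=\gamma+\Delta-P(\phi).
\]
For the second claim let $d=\TV(\hat p,u)$. The case $d=0$ is clear. Let
$F(\alpha)$ be the maximum of $(\hat p-u)(\psi)$ over $\psi\colon\V\to[0,1]$
with $u(\psi)=\alpha$. The function $F$ is concave, vanishes at $0$ and $1$,
and has maximum $d$. By (W2),
\[
 F(\alpha)\le\Delta\alpha/\gamma,\qquad
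 F(\alpha)\le\Delta(1-\alpha)/(1-\gamma).
\]
A maximizer $\alpha$ thus satisfies
$\gamma d/\Delta\le\alpha\le1-(1-\gamma)d/\Delta$. Concavity gives
\[
 F(\gamma)\ge\frac{\gamma d}{\alpha}\ge\frac{\Delta\gamma d}{\Delta-d+\gamma d}
 \quad\text{or}\quad
 F(\gamma)\ge\frac{(1-\gamma)d}{1-\alpha}
 \ge\frac{\Delta(1-\gamma)d}{\Delta-d+(1-\gamma)d},
\]
according to whether $\alpha\ge\gamma$ or $\alpha<\gamma$. Both bounds are at
least $\Delta\gamma_*d/(\Delta-d+\gamma_*d)=\Delta-\Psi(d)$. Finally,
$\hat p(\phi)=\gamma+F(\gamma)$.
\end{proof}

\section{A sampling inequality}

The next lemma says that a random part of a null text is a poor guide to a
rare event. Its constants depend on a likelihood ratio and not on the size of
the vocabulary.

\begin{lemma}\label{lem:sample}
Let $x\sim u_1\otimes\dots\otimes u_B$, and let $E$ be an event of probability
$\pi>0$ with $\Pr[x_t=v\mid x_{<t},E]\le\Lambda u_t(v)$ for all $t$ and $v$.
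Let $J$ be independent of $(x,E)$ and contain each index independently with
probability $1/k$. For $0<s\le1/2$ put
\[
 b:=\frac s{1+s},\qquad\omega:=1+\frac{3\Lambda^s}{k-1}.
\]
Then every function $F=F(J,x_J)$ with values in $[0,1]$ satisfies
\[
 \E[\mathbf1_EF]\le\pi^{1-b+b/\omega}\,(\E F)^b .
\]
\end{lemma}
\begin{proof}
Put $\sigma=1/k$ and $\eta=1-1/\omega$. Let $\mu$ be the law of $x$ given $E$,
and set $\ell_t=\mu(x_t\mid x_{<t})/u_t(x_t)$ and
$\ell_J=\prod_{t\in J}\ell_t$. Then $\ell_t\le\Lambda$ and
$\prod_{t\le B}\ell_t\le1/\pi$.

\step{Step 1: change the measure on $J$.}
Fix $J$. Consider the process that draws $x_t$ from $u_t$ for $t\in J$ and
from $\mu(\cdot\mid x_{<t})$ otherwise, arbitrarily where this is undefined.
Its law equals $\mu/\ell_J$ on the support of $\mu$, and it gives $x_J$ the law
$\bigotimes_{t\in J}u_t$. Averaging over $J$ yields $\E_\mu[F/\ell_J]\le\E F$.
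Since $F\le F^b$ and $b/(1-b)=s$, H\"older's inequality gives
\begin{equation}\label{eq:holder}
 \E_\mu F\le\E_\mu\bigl[(F/\ell_J)^b\,\ell_J^b\bigr]
 \le(\E F)^b\,(\E_\mu\ell_J^s)^{1-b}.
\end{equation}

\step{Step 2: bound the moment.}
Averaging over $J$ and using $\prod_t\ell_t\le1/\pi$,
\[
 \E_\mu\ell_J^s=\E_\mu\prod_t(1-\sigma+\sigma\ell_t^s)
 \le\pi^{-s\eta}\,\E_\mu\prod_t(1-\sigma+\sigma\ell_t^s)\,\ell_t^{-s\eta}.
\]
Given $x_{<t}$, factor $t$ on the right has mean $\E_{x_t\sim u_t}g(\ell_t)$,
where $g(a)=(1-\sigma)a^{1-s\eta}+\sigma a^{1+s(1-\eta)}$. For
$0<a\le\Lambda$,
\begin{align*}
 s^{-1}a^{1+s\eta}g''(a)
 &=-(1-\sigma)\eta(1-s\eta)+\sigma(1-\eta)\bigl(1+s(1-\eta)\bigr)a^s\\
 &\le-\tfrac12(1-\sigma)\eta+\tfrac32\sigma(1-\eta)\Lambda^s=0,
\end{align*}
because $\eta/(1-\eta)=\omega-1=3\Lambda^s\sigma/(1-\sigma)$. So $g$ is concave
on $[0,\Lambda]$. As $\E_{x_t\sim u_t}\ell_t=1$, each conditional mean is at
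most $g(1)=1$. Hence $\E_\mu\ell_J^s\le\pi^{-s\eta}$. Insert this into
\eqref{eq:holder}, multiply by $\pi$, and use $s(1-b)=b$.
\end{proof}

\section{A cheap test does not accept masked text}\label{app:mask}

Fix a view $O$. A \emph{masking rule} passes each $y_t$ through a Markov kernel
$\Gamma_t$, determined by $p^O_t$ and $u_t$, to obtain a token $x_t$. We require
$p^O_t\Gamma_t=u_t$, and $P\Gamma_t\le2u_t/\gamma$ for every distribution
$P\le u_t/\gamma$. Given $(O,y_{<t},x_{<t})$, the token $x_t$ then has law
$u_t$. So $x$ has law $u:=\bigotimes_tu_t$ given $O$. The \emph{masked text} is
$(c_t,x_t)_{t\in J_0}$. We use two rules.

The \emph{minimal rule} keeps $y_t$ with probability
$\min(1,u_t(y_t)/p^O_t(y_t))$, and otherwise samples in proportion to
$(u_t-p^O_t)_+$. It changes a token drawn from $p^O_t$ with probability
$d=\TV(p^O_t,u_t)$. It changes a token drawn from $P$ with probability at most
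$d/\gamma$, because $P\le p^O_t/\gamma$ wherever $p^O_t>u_t$. Hence
$P\Gamma_t\le P+(u_t-p_t^O)_+/\gamma\le2u_t/\gamma$.

The \emph{linear rule} keeps $y_t$ with probability $\gamma$, and otherwise
samples from $(u_t-\gamma p^O_t)/(1-\gamma)$. Here
$P\Gamma_t=u_t+\gamma(P-p_t^O)\le2u_t$.

\begin{lemma}\label{lem:mask}
Let a test of cost at most $q$ accept a null text with probability at most
$\eps$. For every masking rule the following hold.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item For $k$ and $n$ as in Theorem~\ref{thm:main}(a), the text masked with
view $Y$ is accepted with probability at most $4\eps$.
\item For $r$ and $n$ as in Theorem~\ref{thm:main}(b), there is an $S$ with
$H(S\mid C)\le n$ such that the text masked with view $(S,C)$ is accepted with
probability at most $2\eps$.
\end{enumerate}
\end{lemma}

\begin{proof}
Steps 1 and 2 serve both parts. Step 3 proves (b), and Steps 4 to 6 prove (a).

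\step{Step 1: read the heavy cells.}
Let $U$ be a random set of at most $M$ cells, jointly distributed with
$(K,C)$, and let $\theta>0$. Given $C$, repeatedly read the first unread cell
whose conditional probability of lying in $U$, given the values read so far,
exceeds $\theta$. Stop when there is none. Let $S$ be the transcript. We also
write $S$ for its set of cells. It is a function of $(K,C)$. Each step finds
an element of $U$ with conditional probability above $\theta$, so the expected
number of steps is at most $M/\theta$. By the chain rule and the stopping
condition,
\begin{equation}\label{eq:heavy}
 H(S\mid C)\le wM/\theta,\qquad
 \Pr[i\in U\mid S,C]\le\theta\quad(i\notin S).
\end{equation}
Given $(S,C)$, the cells outside $S$ still have their product prior.

\step{Step 2: set up a comparison run.}
Suppose that $x$ has law $u$ given $(S,C)$, and that $R$ is a random set of
cells with $J$ independent of $(S,C,x,R)$. Let $K'$ be a key that agrees with
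$S$ and whose other cells have their prior law given $(S,C,x,R,J)$. Then
$(c_t,x_t)_{t\in J_0}$ is a null text independent of $K'$, and $K'$ has the law
of $K$. The test with key $K'$ therefore accepts with probability at most
$\eps$.

Condition on $(S,C)$. Let $F_i(J,x_J)$ be the probability over $K'$ that this
run reads cell $i$, with $F_i=0$ if $|J|<T$. Put $\beta_i=\E F_i$ and
$\pi_i=\Pr[i\in R]$. Then $\sum_i\beta_i\le q$. If the events $\{i\in R\}$
satisfy the hypothesis of Lemma~\ref{lem:sample}, a union bound gives
\begin{equation}\label{eq:hit}
 \Pr[\text{the run reads a cell of }R\setminus S]
 \le\sum_{i\notin S}\pi_i^{1-b+b/\omega}\beta_i^b .
\end{equation}

\step{Step 3: resample the victim's cells.}
Let $R$ be the set of cells read to compute $p_1,\dots,p_B$, so that
$|R|\le rB$. Take $\Lambda=2/\gamma$ and $s=1/2$. Then $b=1/3$ and
$\omega\le1+5/((k-1)\sqrt\gamma)$. Apply Step 1 with $U=R$ and
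$\theta=(\eps^3/(qr^2B^2))^\omega$. By \eqref{eq:n} and \eqref{eq:heavy},
$H(S\mid C)\le n$.

Obtain $K'$ from $K$ by resampling the cells of $R\setminus S$. The sequences
$y$ and $x$ are generated from $C$, $m$, the cells of $S\cup R$, and fresh
randomness. Given these, all other cells have their prior law, because they
were never read. So $K'$ is as in Step 2.

Given $(K,m,C,y_{<t},x_{<t})$, the token $x_t$ has law
$p_t\Gamma_t\le\Lambda u_t$. Both $S$ and $R$ are determined by $(K,m,C)$, so
this bound persists when we condition only on $(S,C,x_{<t})$ and $i\in R$.
Thus \eqref{eq:hit} applies. By \eqref{eq:heavy} and H\"older's inequality,
its right side is at most
\[
 \theta^{1/(3\omega)}\sum_i\pi_i^{2/3}\beta_i^{1/3}
 \le\theta^{1/(3\omega)}(rB)^{2/3}q^{1/3}=\eps .
\]
The runs with $K$ and $K'$ coincide unless the latter reads a cell of
$R\setminus S$. This proves (b).

\step{Step 4: make the text independent of the test's heavy cells.}
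For (a), put $\Lambda=1/p_{\min}\ge2$ and
$\theta=(\eps/(qG))^{14+7\log_2\Lambda}$. Let $U$ be the set of cells that the
test reads when the masked text is formed from independent copies of $x\sim u$
and of $J$, with $U$ empty if $|J|<T$. Apply Step 1 with $M=q$. Then
$\beta_i\le\theta$ for $i\notin S$, and $H(S\mid C)\le wq/\theta\le\eps^2n$.

Now let $x$ be masked with view $Y$. It has law $u$ given $Y$, and it is
generated from $(Y,y)$ and fresh randomness. By convexity, data processing,
and Lemma~\ref{lem:learn},
\[
 \E\KL\bigl(\operatorname{law}(x\mid S,C)\,\|\,u\bigr)
 \le I(S;x\mid Y)\le I(S;y\mid Y)\le\eps^2 .
\]
By Pinsker's inequality we can alter $x$ on an event of probability at most
$\eps$, without using $J$, so that it has law exactly $u$ given $(S,C)$. We
continue with the altered $x$.

\step{Step 5: confine the dependence on the key to few cells.}
Condition on $(S,C)$. Let $P$ be the law of $K$ and $P_x$ its law given $x$,
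so that $\E\KL(P_x\|P)\le B\ln|\V|$. Draw independent copies $J^1,\dots,J^G$
of $J$. Let $\tau_a$ be the transcript of the test on the text selected from
$x$ by $J^a$, empty if $|J^a|<T$. Given $x$ and these sets, the transcripts
are functions of $K$. Data processing and the chain rule yield an index $a$
with
\[
 \E\KL\bigl(P_x(\tau_a\mid\tau_{<a})\,\|\,P(\tau_a\mid\tau_{<a})\bigr)
 \le B\ln|\V|/G\le2\eps^2 .
\]
Take $J=J^a$, and let $R$ be the set of cells read in the earlier runs. Then
$|R|\le qG$, and $J$ is independent of $(x,R)$. Under $P$ and given
$\tau_{<a}$, the cells outside $S\cup R$ have their prior law. Draw $K'$ as in
Step 2, independently of $K$ given $(S,C)$. Let $K''$ equal $K$ on $S\cup R$
and $K'$ elsewhere. By Pinsker's inequality, replacing $K$ with $K''$ changes
the acceptance probability by at most $\eps$.

\step{Step 6: show that the test misses these cells.}
The runs with $K''$ and $K'$ coincide unless the latter reads a cell of
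$R\setminus S$. With $\Lambda=1/p_{\min}$, the hypothesis of
Lemma~\ref{lem:sample} holds for every event. Choose $s=1/(1+\log_2\Lambda)$.
Then $\Lambda^s\le2$, $\omega\le7$, and $1/b=2+\log_2\Lambda$. By H\"older's
inequality, the right side of \eqref{eq:hit} is at most
\[
 \theta^{b/\omega}\sum_i\pi_i^{1-b+b/\omega}\beta_i^{b-b/\omega}
 \le\theta^{b/\omega}\,qG\le\eps .
\]
Steps 2, 4, 5, and 6 each contribute $\eps$, which proves (a).
\end{proof}

\section{Proofs of the framing theorems}\label{app:main}

\paragraph{The forgery as an edit.}
For $t\in J_0$, couple the forged token maximally with a token $y'_t\sim p'_t$,
independently over $t$. Then $(c'_t,y'_t)_{t\in J_0}$ is a genuine text of $m$.
Let $e_2$ be the fraction of its tokens that differ from those of $z$.

A keyless editor can realize this coupling. It receives the genuine text,
samples $B$ further pairs from account $m$, and computes the attack's sampling
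distributions. It then queries $p'_t$ and draws each token from the coupling
given $y'_t$. A decoder of keyless radius $\rho$ therefore satisfies
\begin{equation}\label{eq:edit}
 \Pr[m\notin D_K(z)]\le\eps+\Pr[e_2>\rho].
\end{equation}
This editor appears only in the analysis. The attack never queries the
victim's account.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $d_t=\TV(\hat p_t,u_t)$ and $\bar d=\av{d_t}\in[0,\Delta]$.

\step{Step 1: bound the distance of the forgery.}
Let $\phi_t$ be the list guessed from $(\hat p_t,u_t)$. Then
\begin{align*}
 e_2&\approx\av{\TV(p'_t,f_t)}\le\gamma+\Delta-\av{p'_t(\phi'_t)}
  &&\text{by \eqref{eq:mart} and Lemma~\ref{lem:round}}\\
 &\approx\gamma+\Delta-\av{p_t(\phi_t)}
  \approx\gamma+\Delta-\av{\hat p_t(\phi_t)}
  &&\text{by Lemma~\ref{lem:cal}(iii) and (i)}\\
 &\le\av{\Psi(d_t)}\le\Psi(\bar d)
  &&\text{by Lemma~\ref{lem:round} and concavity.}
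\end{align*}

\step{Step 2: bound the cost of masking.}
Mask $y$ with the minimal rule and the view given by Lemma~\ref{lem:mask}. Let
$e_1=\av{\mathbf1\{x_t\ne y_t\}}$. In case (a), \eqref{eq:mart} gives
$e_1\approx\bar d$. In case (b), let $g_t$ be the indicator of
$\{v:p^S_t(v)>u_t(v)\}$. By \eqref{eq:mart} and Lemma~\ref{lem:cal}(i)
and (ii),
\[
 e_1\approx\av{(p^S_t-u_t)(g_t)}\approx\av{(p_t-u_t)(g_t)}
 \approx\av{(\hat p_t-u_t)(g_t)}\le\bar d .
\]
So $e_1\lesssim\bar d$ in both cases.

\step{Step 3: use the robustness of the test.}
An editor can produce the masked text. It draws $J$, places its input at the
positions $J_0$ of $(c_t,y_t)_{t\le B}$, and samples the rest of the experiment
itself. In case (a) it needs only samples from $m$ and from $n$ other
accounts. In case (b) it computes $S$ from the key. The radius of the test and
Lemma~\ref{lem:mask} give
\[
 \Pr[e_1\le\rho_1]\le\eps+\Pr[\text{the masked text is accepted}]\le5\eps .
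\]

\step{Step 4: combine the bounds.}
The function $\Psi$ is decreasing and $1/\gamma_*$-Lipschitz. Hence
$e_1>\rho_1$ implies
\[
 e_2\le\Psi(\rho_1)+(e_1-\bar d)_+/\gamma_*+\bigl(e_2-\Psi(\bar d)\bigr)_+ .
\]
By Steps 1 and 2, the last two terms have expectation $O(T^{-1/2})$. Since
$\Psi(\rho_1)<\rho_2$, Markov's inequality and Step 3 give
$\Pr[e_2>\rho_2]\le5\eps+O(T^{-1/2})$. Now apply \eqref{eq:edit}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:green}]
Put $\xi=\gamma\rho^2/\delta$, and let $s_t$ be the indicator of $G_K^m(c_t)$.
All logarithms of ratios below are at most $2\delta$ in absolute value.

\step{Step 1: turn the search into a test.}
Find a message with the most green tokens, and accept if its green fraction
lies above the interval in the definition of balance. This test has cost at
most $q_0+rT$ and accepts a null text with probability at most $\eps$. Take
$S$ from Lemma~\ref{lem:mask}(b), and mask with the linear rule. Except with
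probability $2\eps$, the green fraction of the masked text under $m$ is not
above the interval. Let $x^0_t\sim u_t$ be independent null tokens. Except
with probability $\eps$, their green fraction under $m$ is not below it. Hence
$X:=\av{s_t(x_t)-s_t(x^0_t)}$ satisfies $\Pr[X>\xi]\le3\eps$. By
\eqref{eq:mart}, with $K$ and $m$ in the filtration,
\[
 X\approx\gamma\av{(p_t-p^S_t)(s_t)}.
\]

\step{Step 2: deduce that the predictions are accurate.}
By \eqref{eq:additive}, $\ln(p_t/u_t)$ equals $\delta s_t$ plus a constant.
Therefore
\[
 \KL(p_t\|p^S_t)+\KL(p_t^S\|p_t)
 =\delta\,(p_t-p^S_t)(s_t)-(p_t-p^S_t)\bigl(\ln(p^S_t/u_t)\bigr).
\]
By Lemma~\ref{lem:cal}(i), the average of the last term is $\approx0$. Thus
$\av{\KL(p_t\|p^S_t)}\lesssim\delta X/\gamma$. By Lemma~\ref{lem:cal}(ii),
\[
 \av{\KL(p_t\|\hat p_t)}-\av{\KL(p_t\|p^S_t)}
 =\av{p_t(\ln(p^S_t/\hat p_t))}
 \approx\av{\hat p_t(\ln(p^S_t/\hat p_t))}\le0 .
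\]
Lemma~\ref{lem:cal}(iii) now gives
$\av{\KL(p'_t\|\hat p'_t)}\lesssim\delta X/\gamma$.

\step{Step 3: bound the distance of the forgery.}
By \eqref{eq:mart}, $e_2\approx\av{\TV(p'_t,\hat p'_t)}$. Pinsker's inequality
gives $\TV\le\sqrt{\KL/2}\le\KL/(4\rho)+\rho/2$. Consequently
\[
 \E\Bigl(e_2-\frac{\delta X}{4\gamma\rho}-\frac\rho2\Bigr)_+
 =O(\rho^{-1}T^{-1/2}).
\]
When $X\le\xi$, the subtracted terms add up to at most $3\rho/4$. Markov's
inequality yields $\Pr[e_2>\rho]\le3\eps+O(\rho^{-2}T^{-1/2})$. Now apply
\eqref{eq:edit}.
\end{proof}

\section{Proof of the matching constructions}\label{app:defense}

We use the following result of \citet{gs}. Given at most $M$ distinct points
of $\mathbb F_Q^2$, all polynomials of degree at most $L$ that pass through
more than $\sqrt{LM}$ of them can be listed in time polynomial in $M$, $L$,
and $Q$.

\begin{proof}[Proof of Theorem~\ref{thm:defense}]
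The two parts use one scheme with different parameters.

\step{Step 1: choose the parameters.}
Put $\lambda=\Delta/(1-\gamma_*)$. Let $\chi=1$ if $\gamma\le1/2$, and
$\chi=-1$ otherwise. Expanding both sides shows that
\[
 \Bigl(1-\frac{\rho_1}\lambda\Bigr)\Bigl(1-\frac{\rho_2}\lambda\Bigr)-\gamma_*
 =\frac{1-\gamma_*}{\Delta^2}
 \bigl[(\Delta-\rho_1)(\Delta-\rho_2)-\gamma_*\rho_1\rho_2\bigr].
\]
In case (a) this is positive. For large $|\V|$ we can therefore choose
$a_1,a_2\in(0,1)$ and $\xi>0$ such that $a_1a_2=\gamma_*$, $a_1|\V|$ is an
integer, and
\begin{equation}\label{eq:slack}
 \lambda(1-a_i)\ge\rho_i+2\xi\qquad(i=1,2).
\end{equation}
In case (b), take $a_1=\gamma_*$ and $\xi=(\Delta-\rho_1)/2$, so that
\eqref{eq:slack} holds for $i=1$.

Let $\ell=\lceil4\ln|\V|/\xi^2\rceil$ and $N=\lfloor16\ell L/\xi^2\rfloor+1$.
Let $Q$ be the least power of two that is at least $N$ in case (a), and at
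least $nN/\eps$ in case (b). For large $L$ we have $\log_2Q\le L$. Cut $m$ into
blocks of $\log_2Q$ bits, padding the last one. Read them as the coefficients
of a polynomial $P_m$ over $\mathbb F_Q$, constant term first. Fix $N$
evaluation points in $\mathbb F_Q$. By choosing $C_0$ we can make
$T/(N\ln Q)$ exceed any given constant.

\step{Step 2: define the watermark.}
The key has three kinds of cells. For each context $c$ it holds a uniform
evaluation point $h(c)$. For each $c$ and $s\in\mathbb F_Q$ it holds a uniform
set $A_{c,s}$ of $a_1|\V|$ tokens. Put $A^m(c)=A_{c,P_m(h(c))}$. For each $c$
and $m$ it holds a uniform set of $\gamma_*|\V|$ indices in $[a_1|\V|]$, which
selects a sublist $F^m(c)\subseteq A^m(c)$. With $u$ uniform on $\V$, let
\[
 p_{K,m}(\cdot\mid c)=u+\chi\lambda\bigl(\operatorname{Unif}(F^m(c))-u\bigr).
\]
The green list is $F^m(c)$ if $\chi=1$, and its complement otherwise. In both
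cases the distribution mixes $u$ with the uniform distribution on the green
list, with weights $1-\kappa$ and $\kappa$. So (W2) holds.

For a text $z=(c_t,z_t)_{t\le T}$ define the scores
\begin{align*}
 X_1(m)&=\frac\chi T\sum_t\bigl(\mathbf1\{z_t\in A^m(c_t)\}-a_1\bigr),\\
 X_2(m)&=\frac\chi T\sum_t
 \bigl(\mathbf1\{z_t\in F^m(c_t)\}-a_2\mathbf1\{z_t\in A^m(c_t)\}\bigr),
\end{align*}
the second in case (a) only. Each bracket ranges over an interval of length
at most one. On a genuine text of $m$, substitution gives
$\E X_i(m)=\lambda(1-a_i)$ for every key and all contexts.

\step{Step 3: find the candidates.}
For an evaluation point $\alpha$, let $T_\alpha$ be the number of positions
with $h(c_t)=\alpha$. Call $s$ \emph{popular} at $\alpha$ if
\[
 \chi\sum_{t:\,h(c_t)=\alpha}\bigl(\mathbf1\{z_t\in A_{c_t,s}\}-a_1\bigr)
 \ge\xi T_\alpha/2 .
\]
If some point has $\ell$ or more popular symbols, declare that there are no
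candidates. Otherwise run the Guruswami--Sudan algorithm on the popular pairs
$(\alpha,s)$, with $M=\ell N$. The \emph{candidates} are the messages $m$ for
which $P_m$ is listed and $X_1(m)\ge\xi$.

The test accepts if there is a candidate. It reads at most $(Q+1)T$ cells. The
decoder returns the candidates with $X_2(m)\ge\xi$ in case (a), and all
candidates in case (b). This gives the stated costs. By Hoeffding's
inequality, a null text is accepted with probability at most
$2^Le^{-2\xi^2T}\le\eps$.

\step{Step 4: prove robustness.}
Consider a genuine text of $m$. We exclude four events, each of probability at
most $\eps/4$. The first is a repeated context. The second is that some
$T_\alpha$ lies outside $[T/(2N),2T/N]$. For distinct contexts this has
probability at most $2Ne^{-T/(8N)}$.

The third is that some choice of tokens makes $\ell$ symbols popular at some
point. For fixed tokens, the symbols are popular at $\alpha$ independently,
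each with probability at most $e^{-\xi^2T_\alpha/2}$. A union bound over
points, tokens, and symbols gives
\[
 \sum_\alpha|\V|^{T_\alpha}Q^\ell e^{-\ell\xi^2T_\alpha/2}
 \le N\bigl(Qe^{-\xi^2T/(8N)}\bigr)^\ell\le\eps/4 .
\]
The fourth is that a score $X_i(m)$ falls more than $\xi$ below its mean,
which has probability at most $2e^{-2\xi^2T}$.

Outside these events, consider any text obtained by at most $\rho_1T$
substitutions. By \eqref{eq:slack} it has $X_1(m)\ge\xi$. The points $\alpha$
at which $P_m(\alpha)$ is not popular contribute at most $\xi/2$ to this
score. The other points therefore hold at least $\xi T/2$ positions, so there
are at least $\xi N/4>\sqrt{L\ell N}$ of them. Thus $m$ is a candidate, and the
text is accepted. In case (a), at most $\rho_2T$ substitutions also leave
$X_2(m)\ge\xi$. Since $\rho_2\le\rho_1$, both radii hold in the worst case.

\step{Step 5: bound the framing probability.}
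In case (a), give the attacker every cell except those that select $F^m(c)$,
and reveal such a cell when the attacker observes the victim at $c$. At the
contexts of a fresh output, the sets $F^m(c_t)$ are then independent uniform
sublists of $A^m(c_t)$ of relative size $a_2$. The terms of $X_2(m)$ are
independent with mean zero. By Hoeffding's inequality, the output is fresh and
has $X_2(m)\ge\xi$ with probability at most $e^{-2\xi^2T}$.

In case (b), the polynomial of a random message takes a uniform value at each
point, because its constant term is uniform. Except with probability
$nN/Q\le\eps$, no polynomial of the coalition agrees with $P_m$ at any
evaluation point. Its accounts then never read the cells $A_{c,P_m(h(c))}$.
Give the attacker all other cells, and reveal one of these when it observes
the victim at $c$. On a fresh output the terms of $X_1(m)$ are independent
with mean zero, and Hoeffding's inequality again gives the bound
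$e^{-2\xi^2T}$.
\end{proof}

\end{document}
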